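# Clustering with Compressed Bandit Feedback: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In clustering with bandit feedback, $M$ arms form $K$ hidden groups, and each pull returns a noisy copy of the $d$-dimensional center of the arm's group. Yang, Zhong and Tan (2024) showed that recovering the groups with error probability $\delta$ takes $(D^*+o(1))\log(1/\delta)$ pulls. We ask how much of each observation the agent has to see. Suppose that a pull reveals only $r$ orthonormal linear measurements of the agent's choice. We show that the optimal constant $D_r^*$ is the value of a semidefinite program, and we give an algorithm that attains it. Our main result determines the price $D_r^*/D^*$. When every cluster has $n$ arms, its supremum over all dimensions and all centers is
$$\Theta\Big(1+\frac{K^{1/3}+K/n}{r}\Big),$$
with universal constants. Thus, for large clusters of equal size, order $K^{1/3}$ numbers per pull always bring the sample complexity within a constant factor of full feedback, and in the worst case fewer do not. For unrestricted sizes the supremum is exactly $\max\{1,(K-1)/r\}$. The proof rests on a sharp inequality for isolating the points of a finite Euclidean set by ellipsoids.

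**Keywords:** clustering, multi-armed bandits, pure exploration, adaptive sensing, teaching dimension

## 1 Introduction

Clustering is usually applied to items with many attributes, and reducing their dimension is a routine first step. When the data are collected sequentially, this reduction can be built into the collection. In the framework of Yang et al. (2024), an agent pulls one arm at a time, observes a noisy vector, and stops once it is confident about which arms share a mean. Their hardness parameter $D^*$ depends on the centers only through their pairwise distances, and the dimension does not appear in it. Their algorithm nevertheless reads all $d$ coordinates at every pull. We study how many numbers per pull are needed to match its performance.

For two clusters, one number is enough, because only the line through the two centers matters. For $K$ clusters, $K-1$ numbers are enough for the same reason. The agent can do better by measuring different clusters along different directions, since an arm only needs the directions that separate its own center from the others. A single center may need all $K-1$ of them. We show that a typical center needs far fewer.

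**Two Motivating Examples.** A spectrometer with programmable filters records a few weighted sums of a spectrum in each exposure. To sort specimens by material, its operator chooses both the next specimen and the filters. Similarly, a receiver with many antennas and few radio chains combines its antenna signals linearly before digitizing them, and may wish to group transmitters by their spatial signatures. In both cases $r$ is a hardware parameter, and the designer wants to know how large it must be.

**Main Contributions.**

(i) In Section 4, we prove an instance-dependent lower bound whose constant $D^*_r$ is the value of a semidefinite program of polynomial size. The reduction behind it also corrects a formula of Yang et al. (2024) for instances with two singleton clusters.

(ii) In Section 5, we give an algorithm that attains $D_r^*$ as $\delta\to0$. It never enumerates partitions.

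(iii) In Section 6, we prove our main result, Theorem 9. It determines the worst-case value of $D_r^*/D^*$ up to a universal constant, simultaneously in $K$, $n$ and $r$. For $n\ge K^{2/3}$, it replaces the elementary bound $K-1$ on the price of scalar feedback by the optimal order $K^{1/3}$.

## 2 Literature Review

**Clustering with Bandit Feedback.** Yang et al. (2024) introduced the problem and found its asymptotic complexity. Thuot et al. (2024) obtained non-asymptotic minimax rates in high dimension. Later work treats finite alphabets (Yavas et al., 2025), unequal distributions within a cluster (Chandran et al., 2026), and nonparametric distributions (Thuot et al., 2026). In all of these works a pull reveals a whole sample.

Partial observations appear in Ariu et al. (2024), where items receive binary answers to chosen questions. The closest work is Graf et al. (2025), where a pull reveals one chosen coordinate. They prove non-asymptotic bounds for two groups, and they identify the selection of features as a key difficulty for $K$ groups. We allow arbitrary directions and any $K$, in the regime $\delta\to0$. We know of no earlier sharp comparison with full feedback for growing $K$.

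**Dimension Reduction and Sequential Design.** A random projection onto $O(\log K)$ dimensions preserves $K$-means costs up to constants after rescaling (Makarychev et al., 2019). This does not answer our question, because rescaling also amplifies the noise. Our lower bound uses the change of measure of Chernoff (1959) and Kaufmann et al. (2016), with information matrices in place of pull counts, as in linear bandits (Soare et al., 2014). Our algorithm follows the guess-and-verify pattern of Karnin (2016).

**Witness Sets.** In a family of $K$ binary vectors, a witness set (or teaching set) of a member is a set of coordinates that distinguishes it from all other members. One member may need $K-1$ coordinates. Kushilevitz et al. (1996) proved that the average member needs $O(\sqrt K)$, and they showed with projective planes that this is tight. Corollary 10 is a Euclidean counterpart of their theorem, with a different exponent and a different proof. Our extremal example combines their use of points and lines with the Hadamard construction of Wocjan and Beth (2005).

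## 3 Problem Setup and Preliminaries

**A Compressed Feedback Model.** Let $2\le K<M$. An instance $(c,\mathcal U)$ consists of labels $c\in[K]^M$ and distinct centers $\mathcal U=[\mu(1),\dots,\mu(K)]\in\mathbb R^{d\times K}$. Cluster $k$ contains $n(k)\ge1$ arms. The agent knows $K$, but neither the centers nor the cluster sizes.

Fix an integer $r\ge1$. At time $t$, the agent uses the past to choose an arm $A_t$ and a matrix $\Phi_t$ with $d$ columns and at most $r$ orthonormal rows. It observes
$$X_t=\Phi_t\big(\mu(c_{A_t})+\eta_t\big),$$
where the $\eta_t\sim\mathcal N(0,I_d)$ are independent. For $r\ge d$ this is the model of Yang et al. (2024).

We write $c\sim c'$ if the two label vectors define the same partition. The set $\mathrm{Alt}(c)$ consists of the instances $(c',\mathcal U')$ with $c'\not\sim c$.

**Definition 1.** An algorithm with stopping time $\tau_\delta$ and output $c^{\rm out}$ is *$\delta$-PAC* if, on every instance, $\tau_\delta<\infty$ almost surely and $\Pr(c^{\rm out}\not\sim c)\le\delta$.

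**Other Notations.** For a positive semidefinite matrix $P$, let
$$\|x\|_P^2=x^\top Px,\qquad [P]_r=\max\{\|P\|_{\rm op},\ \operatorname{tr}(P)/r\}.$$
We write $x^{\otimes2}=xx^\top$, and $\|\cdot\|_F$ is the Frobenius norm. Finally,
$$\Delta_k=\min_{k'\ne k}\|\mu(k)-\mu(k')\|,\qquad H=\sum_{k=1}^K\Delta_k^{-2}.$$

## 4 Lower Bound

A *design* is a tuple $P=(P_1,\dots,P_K)$ of positive semidefinite $d\times d$ matrices. The matrix $P_k$ describes how intensely each arm of cluster $k$ is measured in each direction. We call a design *feasible* if
$$g_{kk'}(P,z):=\|z-\mu(k)\|_{P_k}^2+n(k')\,\|z-\mu(k')\|_{P_{k'}}^2\ \ge\ 1\quad\text{for all }k\ne k',\ z\in\mathbb R^d. \tag{1}$$
Informally, (1) rules out that one arm of cluster $k$ and all arms of cluster $k'$ have the common mean $z$. Define
$$D_r^*(c,\mathcal U)=2\min_{P\text{ feasible}}\ \sum_{k=1}^Kn(k)\,[P_k]_r. \tag{2}$$
With $x=\mu(k)-\mu(k')$, the constraints (1) for the pair $(k,k')$ are equivalent to
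$$\begin{pmatrix}P_k+n(k')P_{k'}&P_kx\\ x^\top P_k&x^\top P_kx-1\end{pmatrix}\succeq0 .$$
Hence (2) is a semidefinite program of size polynomial in $K$ and $d$.

**Theorem 2.** *For $\delta<1/2$, every $\delta$-PAC algorithm satisfies*
$$\mathbb E[\tau_\delta]\ge D_r^*(c,\mathcal U)\,d_{\rm KL}(\delta,1-\delta),$$
*where $d_{\rm KL}$ is the binary relative entropy. In particular, $\liminf_{\delta\to0}\mathbb E[\tau_\delta]/\log(1/\delta)\ge D^*_r(c,\mathcal U)$.*

The next lemma shows that the pairwise constraints (1) account for every alternative instance. Both results are proved in Appendix B.

**Lemma 3.** *For every design $P$,*
$$\inf_{(c',\mathcal U')\in\mathrm{Alt}(c)}\ \sum_{m=1}^M\|\mu(c_m)-\mu'(c'_m)\|^2_{P_{c_m}}=\min_{k\ne k'}\min_z\ g_{kk'}(P,z).$$

If $r\ge d$, then $[P_k]_r=\|P_k\|_{\rm op}$, so we may take each $P_k$ to be a multiple of the identity. Lemma 3 then identifies $D_r^*$ with the hardness parameter of Yang et al. (2024),
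$$D^*(c,\mathcal U)=\Big(\frac12\sup_{\lambda}\inf_{\mathrm{Alt}(c)}\sum_m\lambda_m\|\mu(c_m)-\mu'(c'_m)\|^2\Big)^{-1}.$$
Here $\lambda$ ranges over probability vectors. By concavity and symmetry, it may be taken constant on clusters.

**Remark 4.** For scalar weights, Yang et al. (2024) state that it suffices to relabel one arm, and they restrict the minimum to $n(k)>1$. This can fail when two clusters are singletons. Take $c=[1,2,3,3]$, centers $0,\varepsilon,1$, and equal weights. Merging the first two clusters and splitting the third costs $O(\varepsilon^2)$, whereas moving one arm out of the third cluster costs a constant. Lemma 3 therefore includes all pairs.

## 5 Algorithm: Project and Verify

The algorithm works in rounds. Each round guesses the instance from a small sample and then tests the guess on fresh measurements.

**Algorithm 1 (Project and Verify).** For $j=1,2,\dots$, set
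$$L=L_j=1+\log(2^j/\delta),\qquad \beta=\big(\sqrt{Md}+\sqrt{2L}+L^{3/8}\big)^2,$$
and do the following.

1. Measure every coordinate of every arm $\lceil\sqrt L\rceil$ times, and form the empirical means.
2. Select $K$ of these means by the farthest-point rule of Gonzalez (1985). Use them as centers $\hat{\mathcal U}$, and let $\hat c$ assign each arm to its nearest center.
3. Solve (2) for $(\hat c,\hat{\mathcal U})$, obtaining a design $P$. If $D_r^*(\hat c,\hat{\mathcal U})>L$, go to the next round.
4. For each arm $m$, write $P_{\hat c_m}=\sum_ip_{mi}v_{mi}^{\otimes2}$, with orthonormal $v_{mi}$ and $p_{mi}>0$. Measure arm $m$ along $v_{mi}$ exactly $\lceil\beta p_{mi}\rceil$ times, and let $\bar X_{mi}$ be the average.
5. Stop and output $\hat c$ if
$$Z:=\sum_{m,i}\beta p_{mi}\big(\bar X_{mi}-\langle v_{mi},\hat\mu(\hat c_m)\rangle\big)^2\le L^{3/4}.$$

### 5.1 Sampling Rule

The measurements of Line 4 are packed into pulls by the wrap-around rule of McNaughton (1959). Fix an arm $m$ and let $N_i=\lceil\beta p_{mi}\rceil$. List the required measurements so that equal directions are consecutive, and deal them cyclically to $\max\{\max_iN_i,\lceil\sum_iN_i/r\rceil\}$ pulls. Each pull receives at most $r$ directions, all distinct. Arm $m$ is therefore pulled at most
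$$\beta\,[P_{\hat c_m}]_r+d+1 \tag{3}$$
times in Line 4.

### 5.2 Stopping Rule

By Lemma 3, every instance with a partition other than $\hat c$ is far from the guess. It is therefore enough to check that the data are close to the guess. This use of the triangle inequality is taken from Yang et al. (2024).

**Proposition 5.** *Algorithm 1 satisfies $\Pr(\tau_\delta<\infty,\ c^{\rm out}\not\sim c)\le\delta$.*

### 5.3 Sample Complexity Analysis

**Theorem 6.** *Algorithm 1 is $\delta$-PAC, and on every instance*
$$\lim_{\delta\to0}\frac{\mathbb E[\tau_\delta]}{\log(1/\delta)}=D_r^*(c,\mathcal U).$$

The proofs are in Appendix C.

**Remark 7.** If only coordinate directions may be measured, Theorems 2 and 6 hold with the same proofs, provided that (2) is restricted to diagonal matrices. For $r=1$, this gives the exact asymptotic expected sample complexity in the Gaussian version of the model of Graf et al. (2025), for every $K$.

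## 6 The Price of Compression

By Theorems 2 and 6, the ratio $D_r^*/D^*\ge1$ is the factor by which compression increases the optimal number of pulls as $\delta\to0$. We call it the *price*. The proofs for this section are in Appendix D.

### 6.1 Arbitrary Cluster Sizes

Without a condition on the sizes, the bound obtained by projecting onto the affine hull of the centers cannot be improved.

**Proposition 8.** *The supremum of $D_r^*/D^*$ over all instances with $K$ clusters is $\max\{1,(K-1)/r\}$.*

### 6.2 Equal Cluster Sizes

The worst instances in Proposition 8 put almost all arms in one cluster. With equal sizes, the answer is different.

**Theorem 9.** *There is a universal constant $C$ such that, for all $K\ge2$, $n\ge2$ and $r\ge1$,*
$$\frac1C\Big(1+\frac{K^{1/3}+K/n}{r}\Big)\ \le\ \sup\frac{D_r^*(c,\mathcal U)}{D^*(c,\mathcal U)}\ \le\ C\Big(1+\frac{K^{1/3}+K/n}{r}\Big).$$
*The supremum is over all dimensions and all instances with $K$ clusters of $n$ arms each.*

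For these instances, write
$$V=\frac{D_r^*}{2n}=\min_{P\text{ feasible}}\sum_k[P_k]_r .$$
We show in Appendix D.3 that the price lies between $\frac23V/H$ and $V/H$. The following two examples explain the terms in Theorem 9. The term $K/n$ arises because the arms of a cluster must jointly locate its center in the directions that other clusters use.

**Example 1.** Let $\mu(k)=e_k\in\mathbb R^K$, so that $H=K/2$. Taking $z=e_k+e_{k'}$ in (1) gives $(P_k)_{k'k'}+n(P_{k'})_{kk}\ge1$. Summing over ordered pairs gives $(n+1)\sum_k\operatorname{tr}P_k\ge K(K-1)$. Hence
$$\frac VH\ge\frac{2(K-1)}{(n+1)r}.$$

The term $K^{1/3}$ persists however large the clusters are.

**Example 2.** Let $q\ge4$ be a power of two, and index the coordinates of $\mathbb R^{q^2}$ by the points of the plane $\mathbb F_q^2$. There are two kinds of centers:

- the $q^2$ basis vectors $e_a$;
- for each of the $q^2$ non-vertical lines, the rows of a $q\times q$ Hadamard matrix and their negatives, placed on the coordinates of that line.

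Thus $K=q^2+2q^3$. The basis vectors have $\Delta_k^2=2$, and the other centers have $\Delta_k^2\ge q-1$. Hence $H\le q^2/2+2q^3/(q-1)<4q^2$.

Fix a point $a$. Each of the $q$ non-vertical lines $\ell$ through $a$ carries $q$ centers $h$ with $h_a=1$. These centers satisfy $\sum_hh^{\otimes2}=qI_\ell$, where $I_\ell$ projects onto the coordinates of $\ell$. Applying this identity to $e_a$ gives $\sum_hh=qe_a$. Therefore
$$\sum_h(h-e_a)^{\otimes2}=q\,(I_\ell-e_a^{\otimes2}).$$
The lines meet only at $a$, so the sum over all $q^2$ such centers is at most $qI$.

Let $P_a$ be the matrix that a feasible design assigns to the center $e_a$. Taking $z=h$ in (1) gives $\|h-e_a\|^2_{P_a}\ge1$. Summing over $h$ gives $\operatorname{tr}P_a\ge q$. Consequently,
$$\frac VH\ge\frac{q}{4r}.$$

### 6.3 A Cube-Root Inequality

The main work is to show that no configuration is substantially worse than these two. The geometric content is already visible when $r=1$ and $n=K$.

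**Corollary 10.** *For any $K\ge2$ distinct points $\mu(1),\dots,\mu(K)$ in a Euclidean space, there are positive semidefinite matrices $P_k$ such that $\|\mu(k')-\mu(k)\|_{P_k}\ge1$ for all $k'\ne k$, and*
$$\sum_k\operatorname{tr}P_k\le C\,K^{1/3}\sum_k\Delta_k^{-2}.$$
*The constant $C$ is universal, and the order $K^{1/3}$ is optimal.*

The inequality is the upper bound on $V/H$, with $z=\mu(k')$ in (1). Optimality follows from Example 2, which uses only these constraints.

We prove the upper bound by duality, from the following proposition. In it, the terms $v_{ab}$ account for the operator norm in $[\,\cdot\,]_r$, and the terms $w_{ab}$ account for the finite cluster size.

**Proposition 11.** *Write $x_k=\mu(k)$, and let $\epsilon=1/32$ and $\kappa\ge0$. Let $y_{ab}\ge0$ be weights on the ordered pairs $a\ne b$. Suppose that every pair of positive weight has a decomposition $x_b-x_a=u_{ab}+v_{ab}+w_{ab}$, where*

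*(a) $\sum_by_{ab}u_{ab}^{\otimes2}\preceq I$ for every $a$;*

*(b) $\|v_{ab}\|\le\epsilon\Delta_a$;*

*(c) $\sum_{a,b}y_{ab}w_{ab}^{\otimes2}\preceq\kappa I$;*

*(d) $|\langle w_{ab},x_k-x_l\rangle|\le\epsilon\|x_k-x_l\|^2$ for all $k,l$.*

*Then $\sum_{a,b}y_{ab}\le12RH$, where $R=2^{10}\max\{K^{1/3},\kappa\}$.*

To see the idea, regard $y$ as a weighted bipartite graph and consider the random walk $a\to b\to a'$. If the total weight is large, we can pass to a subgraph on which this walk rarely returns to $a$. It then moves by at least $\Delta_a$ most of the time. On the other hand, (a) allows two vertices only a few common neighbors. This limits the number of four-cycles, and hence the spectrum of the walk. Combined with (a) once more, the spectral bound shows that the walk cannot move that far unless $K$ is at least of order $R^3$.

**Remark 12.** Directions that depend on the cluster are essential. Suppose that $P_k=\lambda_kP_0$ for a common matrix with $[P_0]_r=1$, as happens when all data pass through one projection. In Example 1, we have $\lambda_k\ge\|e_k-e_{k+1}\|_{P_0}^{-2}$ and $\sum_k\|e_k-e_{k+1}\|^2_{P_0}\le4r$, with cyclic indices. Hence $\sum_k\lambda_k\ge K^2/(4r)$, and such designs pay a price of at least $K/(3r)$ for every $n$.

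**Remark 13.** If $n\le n(k)\le\alpha n$ for all $k$, the upper bound of Theorem 9 holds with an extra factor $\alpha$. Indeed, a design that is feasible for clusters of size $n$ remains feasible for larger clusters, and $D^*\ge2nH$ still holds.

## 7 Conclusion

We determined the asymptotic complexity of bandit clustering when each pull reveals $r$ chosen linear measurements, and we compared it with full feedback. For clusters of equal size $n$, order $K^{1/3}+K/n$ measurements per pull suffice to lose only a constant factor, and this order is necessary in the worst case.

Three limitations remain. First, the instance is fixed as $\delta\to0$. The cost of learning the directions is then of lower order, but it grows with $d$ and may dominate at moderate confidence. Second, the constant in Theorem 9 is large, and we have not optimized it. Third, the theorem takes a supremum over dimensions. Example 2 has $d$ of order $K^{2/3}$, and we do not know the sharp price in much smaller dimensions.

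## Appendix A. Auxiliary Lemmas

**Lemma 14 (Kaufmann et al., 2016, Lemma 1).** *Let $\delta<1/2$. Consider a $\delta$-PAC algorithm with $\mathbb E[\tau_\delta]<\infty$ on $(c,\mathcal U)$, and put $J_m=\mathbb E\sum_{t\le\tau_\delta}\mathbb 1\{A_t=m\}\Phi_t^\top\Phi_t$. Then, for every $(c',\mathcal U')\in\mathrm{Alt}(c)$,*
$$\frac12\sum_m\|\mu(c_m)-\mu'(c'_m)\|_{J_m}^2\ge d_{\rm KL}(\delta,1-\delta).$$

The cited lemma is stated for finitely many actions, but its proof applies unchanged. By optional stopping, the left side is the expected log-likelihood ratio at $\tau_\delta$. The bound is the data-processing inequality for the event $\{c^{\rm out}\sim c\}$.

**Lemma 15 (Gaussian concentration).** *If $\xi$ has at most $p$ independent centered Gaussian coordinates, each of variance at most one, then $\Pr(\|\xi\|\ge\sqrt p+s)\le e^{-s^2/2}$ for $s\ge0$.*

**Lemma 16.** *Write $x_k=\mu(k)$. There is a matrix $W\succeq0$ with $\operatorname{tr}W\le H$ such that*
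$$|\langle w,x_k-x_l\rangle|\le\|w\|_W\,\|x_k-x_l\|^2\quad\text{for all }w,k,l.$$

*Proof.* Relabel the points so that $\Delta_1\le\dots\le\Delta_K$. Let $\Lambda_l$ project onto the span of the differences of $x_1,\dots,x_l$, and put
$$W=\sum_{l\ge2}\Delta_l^{-2}(\Lambda_l-\Lambda_{l-1}).$$
Each $\Lambda_l-\Lambda_{l-1}$ is a projection of rank at most one. Hence $\operatorname{tr}W\le H$ and $W\succeq\Delta_l^{-2}\Lambda_l$. For $k<l$,
$$|\langle w,x_k-x_l\rangle|\le\|\Lambda_lw\|\,\|x_k-x_l\|\le\Delta_l\|w\|_W\|x_k-x_l\|,$$
and $\Delta_l\le\|x_k-x_l\|$. ∎

## Appendix B. Proofs of Section 4

### B.1 Proof of Theorem 2

Fix $k\ne k'$, an arm $m$ of cluster $k$, and $z\in\mathbb R^d$. Give the mean $z$ to arm $m$ and to all arms of cluster $k'$, and leave the other means unchanged. We claim that these means are a limit of the means of instances in $\mathrm{Alt}(c)$.

To see this, move $m$ into cluster $k'$. If this empties cluster $k$, pick an arm whose original cluster has at least two arms, and make it a cluster by itself without changing its new mean. Such an arm exists because $K<M$. In both cases we obtain a partition into $K$ blocks that differs from $c$. An arbitrarily small perturbation makes its centers distinct, which proves the claim.

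We may assume that $\mathbb E[\tau_\delta]<\infty$. Lemma 14 and the claim give
$$\|z-\mu(k)\|^2_{J_m}+\sum_{m':c_{m'}=k'}\|z-\mu(k')\|^2_{J_{m'}}\ge2\,d_{\rm KL}(\delta,1-\delta).$$
Averaging over the arms $m$ of cluster $k$ shows that the design
$$P_k=\frac{1}{2n(k)\,d_{\rm KL}(\delta,1-\delta)}\sum_{m:c_m=k}J_m$$
is feasible. Each $\Phi_t^\top\Phi_t$ has operator norm at most $1$ and trace at most $r$. Hence $[\sum_{m:c_m=k}J_m]_r$ is at most the expected number of pulls of cluster $k$. Summing over $k$ proves the theorem. ∎

### B.2 Proof of Lemma 3

The claim in Appendix B.1 proves the inequality "$\le$".

For the converse, fix $(c',\mathcal U')\in\mathrm{Alt}(c)$. For each $k$, choose an index $j(k)$ that minimizes $\|\mu'(j)-\mu(k)\|_{P_k}$ over $j$. Every arm of cluster $k$ contributes at least $\|\mu'(j(k))-\mu(k)\|^2_{P_k}$ to the sum.

Suppose first that $j(k)=j(k')$ for some $k\ne k'$. Then one arm of cluster $k$ and all arms of cluster $k'$ together contribute at least $g_{kk'}(P,\mu'(j(k')))$.

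Otherwise $j$ is a permutation. Since $c'\not\sim c$, some arm $m$ has $c_m=k$ and $c'_m=j(k')$ with $k'\ne k$. This arm and the arms of cluster $k'$ again contribute at least $g_{kk'}(P,\mu'(j(k')))$. ∎

## Appendix C. Proofs of Section 5

### C.1 Proof of Proposition 5

The empirical means are almost surely distinct, so $(\hat c,\hat{\mathcal U})$ is a valid instance. Condition on the history before Line 4 of round $j$, and put
$$S^2=\sum_m\|\mu(c_m)-\hat\mu(\hat c_m)\|^2_{P_{\hat c_m}},\qquad \xi_{mi}=\sqrt{\beta p_{mi}}\,\big(\bar X_{mi}-\langle v_{mi},\mu(c_m)\rangle\big).$$
The directions within a pull are orthonormal, so $\xi$ satisfies the hypothesis of Lemma 15 with $p=Md$. By the triangle inequality,
$$\big|\sqrt Z-\sqrt\beta\,S\big|\le\|\xi\|. \tag{4}$$

If $\hat c\not\sim c$, then $(c,\mathcal U)\in\mathrm{Alt}(\hat c)$, so Lemma 3 and feasibility give $S\ge1$. Stopping then requires
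$$\|\xi\|\ge\sqrt\beta-L^{3/8}=\sqrt{Md}+\sqrt{2L}.$$
This has probability at most $e^{-L}\le2^{-j}\delta$. Summing over $j$ completes the proof. ∎

### C.2 Proof of Theorem 6

Fix $\varepsilon\in(0,1)$. Constants in this proof may depend on the instance and on $\varepsilon$. Call a round *good* if all empirical means in Line 1 are within $L^{-3/16}$ of the true means and, should Line 4 be reached, $\|\xi\|\le L^{3/8}/2$. By Lemma 15, a round fails to be good with probability at most $C\exp(-L^{1/8}/C)$.

We show that the algorithm stops in every good round with sufficiently large $L$. In such a round, two empirical means are less than $\frac12\min_k\Delta_k$ apart exactly when their arms share a cluster. Line 2 therefore selects one arm from each cluster. After relabeling, $\hat c=c$ and $\|\hat\mu(k)-\mu(k)\|\le L^{-3/16}$.

For a fixed design $P$, the quantity $\min_zg_{kk'}(P,z)$ is a quadratic form in $\mu(k)-\mu(k')$, so it is continuous in the centers. Hence $1+\varepsilon$ times an optimal design for $(c,\mathcal U)$ is feasible for $(\hat c,\hat{\mathcal U})$, and
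$$D_r^*(\hat c,\hat{\mathcal U})\le(1+\varepsilon)D_r^*(c,\mathcal U)\le L.$$
Moreover, $S^2\le L^{-3/8}\sum_m\|P_{\hat c_m}\|_{\rm op}=O(L^{-3/8})$. By (4),
$$\sqrt Z\le O(L^{5/16})+L^{3/8}/2\le L^{3/8},$$
so the algorithm stops. Since $L_j\to\infty$, we get $\tau_\delta<\infty$ almost surely. With Proposition 5, the algorithm is $\delta$-PAC.

By (3) and Line 3, every round uses at most $CL^2$ pulls. Since $\beta=(2+o(1))L$, a good round uses at most $(1+\varepsilon+o(1))D_r^*L$ pulls. For small $\delta$, round $j+1$ is reached only if round $j$ is not good. Therefore
$$\mathbb E[\tau_\delta]\le(1+\varepsilon+o(1))D_r^*L_1+C'\sum_{j\ge1}L_{j+1}^2\exp(-L_j^{1/8}/C).$$
The series tends to zero as $\delta\to0$. Letting $\varepsilon\to0$ and applying Theorem 2 completes the proof. ∎

## Appendix D. Proofs of Section 6

For a design $P_k=\lambda_kI$ with $\lambda_k>0$, direct minimization gives
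$$\min_zg_{kk'}(P,z)=\frac{\|\mu(k)-\mu(k')\|^2}{1/\lambda_k+1/(n(k')\lambda_{k'})}. \tag{5}$$

### D.1 Proof of Proposition 8

Let $(\lambda_kI)_k$ be optimal for full feedback, and let $\Pi$ project onto the span of the differences of the centers. If $z'$ is the projection of $z$ onto the affine hull of the centers, then $\|z-\mu(k)\|_\Pi=\|z'-\mu(k)\|$ for all $k$. Hence $(\lambda_k\Pi)_k$ is feasible. Since $[\Pi]_r\le\max\{1,(K-1)/r\}$, the upper bound follows.

For the lower bound, take the centers $0,e_1,\dots,e_{K-1}$ in $\mathbb R^{K-1}$. Give the first cluster $s^2$ arms and every other cluster $s$ arms. Taking $z=\mu(k')$ in (1) shows that all diagonal entries of $P_1$ are at least one. Hence
$$D_r^*\ge2s^2\max\{1,(K-1)/r\}.$$
By (5), the design $P_k=(1+1/s)I$ is feasible, so $D^*\le2(1+1/s)(s^2+Ks)$. Now let $s\to\infty$. ∎

### D.2 Proof of Proposition 11

A pair with $y_{ab}>0$ is an *edge*. It lies in *row* $a$ and *column* $b$, and its *length* is $\|x_a-x_b\|$. Deleting edges preserves (a)–(d). Suppose, for a contradiction, that $Y:=\sum y_{ab}>12RH$.

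**Step 1 (Edges and common neighbors).** By (b) and (d), the component of $u_{ab}$ along $x_b-x_a$ is at least $(1-2\epsilon)\|x_b-x_a\|$. By (a), $y_{ab}\|u_{ab}\|^2\le1$. Thus
$$y_{ab}\le2\|x_a-x_b\|^{-2}\le2\Delta_b^{-2}. \tag{6}$$

Next, let $a\ne a'$, and let $e$ be the unit vector along $x_{a'}-x_a$. Suppose that $(a,b)$ and $(a',b)$ are both edges. Subtracting their decompositions and using (b) and (d) gives
$$\langle u_{ab}-u_{a'b},e\rangle\ge(1-4\epsilon)\|x_a-x_{a'}\|.$$
Hence $\langle u_{ab},e\rangle^2+\langle u_{a'b},e\rangle^2\ge\|x_a-x_{a'}\|^2/4$. Multiply by $\min\{y_{ab},y_{a'b}\}$, sum over $b$, and apply (a) to both rows. This gives
$$\sum_b\min\{y_{ab},y_{a'b}\}\le8\|x_a-x_{a'}\|^{-2}. \tag{7}$$

**Step 2 (Pass to a subgraph).** Call column $b$ *narrow* if, for some $\rho_b>0$, its edges with lengths in $[\rho_b,3\rho_b]$ carry at least a quarter of its weight. In that case, fix $\rho_b$ and delete its other edges. Call the remaining columns *wide*. Then repeatedly delete any of the following, until none is left:

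- a row $a$ whose current weight is less than $R\Delta_a^{-2}$;
- a column $b$ whose current weight is less than $R\max\{\Delta_b^{-2},H/K\}$;
- a wide column whose current weight is less than half its initial weight.

The trimming of narrow columns and the third rule together remove weight at most $3Y/4$. The first two rules remove at most $3RH<Y/4$. Some edges therefore survive.

From now on, all sums refer to the surviving graph. Let $N\le K$ be its number of rows, and put $s_a=\sum_by_{ab}$ and $\sigma_b=\sum_ay_{ab}$. By construction and (6),
$$s_a\ge R\Delta_a^{-2},\qquad\sigma_b\ge RH/K,\qquad y_{ab}\le2\sigma_b/R. \tag{8}$$

**Step 3 (The energy is large).** Define
$$\bar x_b=\frac1{\sigma_b}\sum_ay_{ab}x_a,\qquad\ell_b=\|x_b-\bar x_b\|,\qquad\mathcal E=\sum_{a,b}y_{ab}\|x_a-\bar x_b\|^2.$$
The pairwise formula for a variance gives
$$\mathcal E=\sum_b\frac1{2\sigma_b}\sum_{a,a'}y_{ab}y_{a'b}\|x_a-x_{a'}\|^2\ge\frac12\sum_{a,b}y_{ab}\Delta_a^2\Big(1-\frac{y_{ab}}{\sigma_b}\Big).$$
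By (8),
$$\mathcal E\ge\frac14\sum_as_a\Delta_a^2\ge\frac{RN}4>0. \tag{9}$$

A narrow column has $\ell_b\le3\rho_b$. In a wide column, the edges with lengths in $[\ell_b/2,3\ell_b/2]$ carry less than a quarter of the initial weight, and hence at most $\sigma_b/2$. Every other edge of that column has $\|x_a-\bar x_b\|\ge\ell_b/2$. Therefore
$$\sum_{b\text{ wide}}\sigma_b\ell_b^2\le8\mathcal E. \tag{10}$$

**Step 4 (Count four-cycles).** Let $\mathsf T$ be the matrix with entries $\mathsf T_{ab}=y_{ab}/\sqrt{s_a\sigma_b}$. Put $\chi_{aa'}=\sum_by_{ab}y_{a'b}/\sigma_b$, so that $\sum_{a'}\chi_{aa'}=s_a$. By (8), $\chi_{aa}\le2s_a/R$. For $a\ne a'$, (7) and (8) give
$$\chi_{aa'}\le\frac2R\sum_b\min\{y_{ab},y_{a'b}\}\le\frac{16}{R\Delta_{a'}^2}\le\frac{16s_{a'}}{R^2}.$$
Consequently,
$$\vartheta:=\|\mathsf T\mathsf T^\top\|_F^2=\sum_{a,a'}\frac{\chi_{aa'}^2}{s_as_{a'}}\le\frac{4N}{R^2}+\frac{16N}{R^2}\le\frac{20K}{R^2}. \tag{11}$$

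**Step 5 (Decompose the energy).** Let $\Lambda$ project onto the span of the differences $x_a-x_{a'}$ of surviving rows. Its rank is at most $N$. Let $\mathsf X$ and $\mathsf U$ be the matrices with one row for each edge $(a,b)$, equal to $\sqrt{y_{ab}}\,\Lambda(x_b-x_a)$ and $\sqrt{y_{ab}}\,\Lambda u_{ab}$, respectively. Put $\mathsf E=\mathsf X-\mathsf U$. By (a), (b), (c), (9), and $\kappa\le\epsilon^2R$,
$$\|\mathsf U\|_{\rm op}\le\sqrt N,\qquad\|\mathsf E\|_F\le\epsilon\Big(\sum_as_a\Delta_a^2\Big)^{1/2}+\sqrt{\kappa N}\le4\epsilon\sqrt{\mathcal E}=\frac{\sqrt{\mathcal E}}8. \tag{12}$$

Define two more edge-indexed matrices, whose only nonzero entries are
$$\mathsf A_{(a,b),a}=\sqrt{y_{ab}/s_a},\qquad\mathsf B_{(a,b),b}=\sqrt{y_{ab}/\sigma_b}.$$
Both have orthonormal columns, and $\mathsf T=\mathsf A^\top\mathsf B$, so $\|\mathsf T\|_{\rm op}\le1$. Let $\mathsf Q=I-\mathsf B\mathsf B^\top$. Row $(a,b)$ of $\mathsf Q\mathsf X$ is $\sqrt{y_{ab}}(\bar x_b-x_a)$, so $\|\mathsf Q\mathsf X\|_F^2=\mathcal E$.

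Each column of $\mathsf X$ is the difference of a vector in the range of $\mathsf B$ and a vector in the range of $\mathsf A$. Hence the columns of $\mathsf Q\mathsf X$ lie in the range of $\mathsf Q\mathsf A$. Let $\mathsf S$ project onto the span of the left singular vectors of $\mathsf Q\mathsf A$ with singular values in $(0,1/\sqrt2)$. Since $(\mathsf Q\mathsf A)^\top\mathsf Q\mathsf A=I-\mathsf T\mathsf T^\top$, these correspond to eigenvalues of $\mathsf T\mathsf T^\top$ above $1/2$. Thus $\operatorname{rank}\mathsf S\le4\vartheta$. Expanding in singular vectors gives
$$\sqrt{\mathcal E}\le\|\mathsf S\mathsf Q\mathsf X\|_F+\sqrt2\,\|\mathsf A^\top\mathsf Q\mathsf X\|_F. \tag{13}$$

The first term in (13) is at most $2\sqrt{\vartheta N}+\|\mathsf E\|_F$. For the second, (a) shows that each row of $\mathsf A^\top\mathsf U$ has norm at most one. Hence
$$\|\mathsf A^\top\mathsf Q\mathsf X\|_F\le\sqrt N+\|\mathsf T\mathsf B^\top\mathsf U\|_F+\|\mathsf E\|_F.$$

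Let $\mathsf F$ be obtained from $\mathsf B^\top\mathsf U$ by shrinking row $b$ to length $\sqrt{\sigma_b}\,\ell_b$ whenever it is longer. Shrinking rows does not increase the operator norm. So $\mathsf F$ and its rows $f_b$ satisfy
$$\|\mathsf F\|_{\rm op}\le\sqrt N,\qquad\|f_b\|\le\sqrt{\sigma_b}\,\ell_b. \tag{14}$$
Row $b$ of $\mathsf B^\top\mathsf X$ is $\sqrt{\sigma_b}\Lambda(x_b-\bar x_b)$, which has length at most $\sqrt{\sigma_b}\,\ell_b$. The shrinking therefore moves row $b$ by at most the length of row $b$ of $\mathsf B^\top\mathsf E$. Hence $\|\mathsf F-\mathsf B^\top\mathsf U\|_F\le\|\mathsf E\|_F$.

Insert these bounds into (13). By (12), the error terms total $(1+2\sqrt2)\|\mathsf E\|_F\le\sqrt{\mathcal E}/2$. We obtain
$$\tfrac12\sqrt{\mathcal E}\le2\sqrt{\vartheta N}+\sqrt{2N}+\sqrt2\,\|\mathsf T\mathsf F\|_F. \tag{15}$$

**Step 6 (Bound the last term).** Write $\mathsf F=\mathsf F_1+\mathsf F_2$, where $\mathsf F_1$ keeps the rows $f_b$ with $b$ wide and $\mathsf F_2$ keeps those with $b$ narrow. Let $\mathsf G=\mathsf T^\top\mathsf T$, so that $\|\mathsf G\|_F^2=\vartheta$. By (10) and (14),
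$$\|\mathsf T\mathsf F_1\|_F^2=\operatorname{tr}(\mathsf G\mathsf F_1\mathsf F_1^\top)\le\sqrt\vartheta\,\|\mathsf F_1\|_{\rm op}\|\mathsf F_1\|_F\le\sqrt{8\vartheta N\mathcal E}. \tag{16}$$

Order the narrow columns by increasing $\rho_b$, breaking ties arbitrarily. In the rest of this step, $b$ and $b'$ are narrow, and $b'\ge b$ refers to this order. By symmetry and (14),
$$\|\mathsf T\mathsf F_2\|_F^2=2\sum_b\Big\langle f_b,\ \tfrac12\mathsf G_{bb}f_b+\sum_{b'>b}\mathsf G_{bb'}f_{b'}\Big\rangle\le2\sqrt N\sum_b\|f_b\|\Big(\sum_{b'\ge b}\mathsf G_{bb'}^2\Big)^{1/2}. \tag{17}$$

Put $p_{ab}=y_{ab}/s_a$, so that $\sum_bp_{ab}\le1$. For $b'\ge b$, (6) gives $y_{ab'}\le2/\rho_b^2$, and (8) gives $\sigma_{b'}\ge RH/K$. Therefore
$$\begin{aligned}
\sum_{b'\ge b}\mathsf G_{bb'}^2&=\frac1{\sigma_b}\sum_{a,a'}p_{ab}p_{a'b}\sum_{b'\ge b}\frac{y_{ab'}y_{a'b'}}{\sigma_{b'}}\\
&\le\frac{2K}{RH\rho_b^2\sigma_b}\sum_{a,a'}p_{ab}p_{a'b}\sum_{b'}\min\{y_{ab'},y_{a'b'}\}\\
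&\le\frac{2K}{RH\rho_b^2\sigma_b}\bigg[\frac2{\Delta_b^2}\sum_ap_{ab}+8\Big(\sum_a\frac{p_{ab}}{\Delta_a}\Big)^2\bigg].
\end{aligned}$$
In the last line, the terms with $a=a'$ use $p_{ab}s_a=y_{ab}\le2\Delta_b^{-2}$. The other terms use (7) and $\|x_a-x_{a'}\|^2\ge\Delta_a\Delta_{a'}$.

Since $\|f_b\|\le3\rho_b\sqrt{\sigma_b}$, (17) becomes
$$\|\mathsf T\mathsf F_2\|_F^2\le12\sqrt{\frac{NK}{RH}}\ \sum_b\bigg[\frac1{\Delta_b}\Big(\sum_ap_{ab}\Big)^{1/2}+2\sum_a\frac{p_{ab}}{\Delta_a}\bigg]\le36N\sqrt{\frac KR}. \tag{18}$$
The last inequality holds because, by Cauchy–Schwarz, both $\sum_b\Delta_b^{-1}(\sum_ap_{ab})^{1/2}$ and $\sum_a\Delta_a^{-1}$ are at most $\sqrt{NH}$.

**Step 7 (Conclude).** Let $\theta=K/R^3\le2^{-30}$. By (9), $N\le4\mathcal E/R$. Then (11), (16) and (18) give
$$\vartheta N\le80\theta\mathcal E,\qquad\|\mathsf T\mathsf F_1\|_F\le6\theta^{1/4}\sqrt{\mathcal E},\qquad\|\mathsf T\mathsf F_2\|_F\le12\theta^{1/4}\sqrt{\mathcal E}.$$
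Dividing (15) by $\sqrt{\mathcal E}$ and using $R\ge2^{10}$ yields
$$\frac12\le2\sqrt{80\theta}+\sqrt{8/R}+18\sqrt2\,\theta^{1/4}<\frac14,$$
which is a contradiction. ∎

### D.3 Proof of Theorem 9

**Step 1 (Reduce to $V/H$).** In (1), take $k'$ to be a nearest neighbor of $k$ and $z=\mu(k')$. This gives $\|P_k\|_{\rm op}\ge\Delta_k^{-2}$. By (5), the design $P_k=(1+1/n)\Delta_k^{-2}I$ is feasible. Hence $2nH\le D^*\le3nH$, and
$$\frac{2V}{3H}\le\frac{D_r^*}{D^*}\le\frac VH.$$

**Step 2 (The lower bound).** The price is always at least one, and Example 1 gives order $K/(nr)$.

For $K\ge144$, let $q\ge4$ be the largest power of two with $q^2+2q^3\le K$. Then $q\ge K^{1/3}/3$. Complete Example 2 to $K$ centers by adding points so far from each other and from the rest that $H<4q^2$ still holds. The price is then at least $K^{1/3}/(18r)$. For $K<144$, the term $K^{1/3}/r$ is bounded by a constant.

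The largest of these three bounds is at least a constant multiple of their sum. This proves the lower bound.

**Step 3 (Dualize).** Write $x_k=\mu(k)$ and fix $0<V'<V$. The designs with $\sum_k[P_k]_r\le V'$ form a compact convex set $\mathcal D$, and each of them strictly violates some constraint (1). By compactness, there is a finite list of constraints such that each $P\in\mathcal D$ violates one on the list.

The functions $g_{ab}(P,z)$ are linear in $P$. By the minimax theorem, some convex combination of the listed functions is less than one on all of $\mathcal D$. Since $g_{ab}(P,z)$ is convex in $z$, we may replace the points $z$ that belong to the same pair by their weighted mean. We obtain a probability vector $(\pi_{ab})$ and points $z_{ab}$ such that
$$\sum_{a\ne b}\pi_{ab}\,g_{ab}(P,z_{ab})<1\quad\text{for all }P\in\mathcal D. \tag{19}$$

Put $y_{ab}=rV'\pi_{ab}$, so that $\sum y_{ab}=rV'$, and define
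$$\Gamma_k=\sum_by_{kb}(z_{kb}-x_k)^{\otimes2}+n\sum_ay_{ak}(z_{ak}-x_k)^{\otimes2}.$$
Let $\Pi_k$ project onto the span of $\min\{r,d\}$ leading eigenvectors of $\Gamma_k$. Apply (19) with $P_k=V'\Pi_k$ and all other matrices zero. This gives $\operatorname{tr}(\Pi_k\Gamma_k)\le r$. It follows that all remaining eigenvalues of $\Gamma_k$ are at most one.

Now define
$$u_{ab}=(I-\Pi_a)(z_{ab}-x_a),\qquad u'_{ab}=\Pi_a(z_{ab}-x_a),$$
$$w_{ab}=(I-\Pi_b)(x_b-z_{ab}),\qquad w'_{ab}=\Pi_b(x_b-z_{ab}),$$
and let $v_{ab}=u'_{ab}+w'_{ab}$. Then $x_b-x_a=u_{ab}+v_{ab}+w_{ab}$, and the bounds on $\Gamma_k$ give
$$\sum_by_{ab}u_{ab}^{\otimes2}\preceq I,\qquad\sum_ay_{ab}w_{ab}^{\otimes2}\preceq\frac In,\qquad\sum_by_{ab}\|u'_{ab}\|^2\le r,\qquad\sum_ay_{ab}\|w'_{ab}\|^2\le\frac rn. \tag{20}$$
In particular, conditions (a) and (c) of Proposition 11 hold with $\kappa=K/n$.

**Step 4 (Enforce the remaining conditions).** Let $\epsilon=1/32$, and let $W$ be the matrix of Lemma 16. Delete the following pairs. Their total weights are bounded by Markov's inequality and (20).

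- Pairs with $\|u'_{ab}\|>\frac\epsilon2\Delta_a$ have weight at most $4\epsilon^{-2}rH$.
- Pairs with $\|w'_{ab}\|>\frac\epsilon2\min\{\Delta_b,\sqrt{r/H}\}$ have weight at most $4\epsilon^{-2}\frac rn\sum_b(\Delta_b^{-2}+H/r)=4\epsilon^{-2}(r+K)H/n$.
- Pairs with $\|w_{ab}\|_W>\epsilon$ have weight at most $\epsilon^{-2}\kappa\operatorname{tr}W\le\epsilon^{-2}KH/n$.

The remaining pairs satisfy (d), by Lemma 16. They also satisfy $\|v_{ab}\|\le\epsilon\|x_b-x_a\|$. The argument for (6) therefore gives $y_{ab}\le2\Delta_b^{-2}$, so every row has weight at most $2H$.

Finally, delete the rows with $\Delta_a^2<r/H$. Each has weight at most $2H<2r\Delta_a^{-2}$, so together they have weight at most $2rH$. All remaining pairs have $\sqrt{r/H}\le\Delta_a$, and hence satisfy (b).

Proposition 11 bounds the remaining weight by $12\cdot2^{10}\max\{K^{1/3},K/n\}H$. Adding the deleted weight gives
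$$rV'\le C\,(r+K^{1/3}+K/n)\,H$$
for a universal constant $C$. Letting $V'\uparrow V$ and applying Step 1 completes the proof. ∎
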